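# Markov Processes with Stationary Increments on the Half-Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a Markov process in $\mathbb R^m$, not necessarily time-homogeneous, that starts at zero, has stationary increments, is continuous in probability, and is defined for all nonnegative real or integer times. With no further assumption, we prove that its law splits into two parts: a mixture of Lévy processes, and a process whose two-time distributions are all singular. When $X$ has transition densities we obtain a complete classification: it is a Lévy process with a random Esscher parameter, or a countable mixture of such processes confined to disjoint cones in space-time. Within this class, martingales are Lévy processes, continuous processes are Brownian motions with a random drift, and square-integrable processes have the covariance kernel $s(\alpha-\beta t)$ that Fendick studied in the Gaussian case. The singular part also vanishes when $X$ has discrete marginals, and when $X$ is univariate and stochastically monotone. In particular, a univariate continuous strong Markov process on $[0,\infty)$ starting at zero has stationary increments only if it is a constant multiple of Brownian motion plus an independent random linear drift. Examples show that the singular part can approximate any process with stationary increments, that one-time densities do not exclude it, and that the infinite horizon is needed.

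# 1 Introduction

A Lévy process has both the Markov property and stationary increments. So do some processes with dependent increments, such as the mixed Poisson process and Brownian motion with a random drift. The combination is attractive for modeling cumulative quantities such as returns or arrivals: the model does not depend on when observation begins, and forecasts require only the running total. Fendick [1] asked which Gaussian processes starting at zero have both properties. He arrived at the covariance kernel

$$\Gamma(t,s)=s(\alpha-\beta t),\qquad 0\le s\le t, \tag{1.1}$$

and used it to obtain closed-form estimators and forecasts.

This paper takes up the question without the Gaussian assumption. Times belong to $\mathbb T$, which is either $\mathbb R$ or $\mathbb Z$; when $\mathbb T=\mathbb Z$, "Lévy process" means random walk. We consider processes $\{X(t):0\le t<\infty\}$ in $\mathbb R^m$ with three properties.

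- **(A1)** $X(0)=0$, and $X$ is continuous in probability.
- **(A2)** For each $\varepsilon\ge0$, the process $X(\varepsilon+\cdot)-X(\varepsilon)$ has the same finite-dimensional distributions as $X$.
- **(A3)** For each $t$, the past and future of $X$ are conditionally independent given $X(t)$.

We call $X$ a *mixture of Lévy processes* if there is a random Lévy law $\mathbf Q$ such that $X$ has law $\mathbf Q$ conditionally on $\mathbf Q$.

Theorem 1 is our main result, and it assumes only (A1)–(A3). It shows that $X$ is a mixture of Lévy processes on one invariant event, while on the complement the law of $(X(s),X(t))$ is singular for all $0<s<t$. Thus, if the increments are ergodic and a single two-time distribution has a nonzero absolutely continuous part, the increments are independent. No stochastic differential equation, moment condition, or continuity of the transition function is involved.

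Theorem 2 lists all processes that satisfy (A1)–(A3) and have transition densities. Corollaries 2 and 3 identify the continuous processes and the martingales among them. Corollary 3 also shows that the square-integrable ones have the kernel (1.1), with $\beta=0$ exactly when the increments are independent.

Theorem 3 excludes the singular part for discrete processes and for transition laws that combine discrete and absolutely continuous pieces in a fixed way. Theorem 4 excludes it for stochastically monotone univariate processes. Corollary 4 then determines all univariate continuous strong Markov processes satisfying (A1) and (A2), with no nondegeneracy assumption.

The processes in these classifications are familiar, and our contribution is the proof that there are no others. Hoyle, Hughston, and Macrina [3] show that Lévy random bridges are Markov and have stationary increments. Brody, Hughston, and Yang [4] study Lévy processes with a random Esscher parameter. Fendick and Whitt [2] use Pólya processes and their Gaussian Markov limits in queueing models.

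The converse results that we know of restrict the class of processes or assume a symmetry in advance. Characterizations of mixed Poisson processes among birth processes go back to Lundberg [5]; see Chapter 6 of Grandell [6] and, for multivariate counts, Zocher [7]. Küchler and Lauritzen [8] and Diaconis and Freedman [9] obtain mixtures of exponential families when the conditional laws given the running total are those of a Lévy process or random walk. The functional equation in our Lemma 3 belongs to that tradition. Fortini, Ladelli, and Regazzini [10] characterize exchangeable sequences by the symmetry of forecasts in the past observations together with a symmetry in the next two. Kallenberg [11] shows that a stationary sequence is exchangeable if its future terms are conditionally identically distributed. Our assumptions prescribe neither the bridges nor any conditional symmetry of the future. To our knowledge, Theorem 1 and its consequences in the generality given here are new.

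The idea of the proof is as follows. By (A2) and (A3), a forecast made at the end of a long window is a function of the net displacement over that window. Sliding the window changes the displacement by the difference between the increment that enters and the increment that leaves. Recurrence often makes this difference small, so the forecast should not change with time. The difficulty is that the forecasting function is merely measurable and varies with the length of the window. We obtain regularity that is uniform in the length from the randomness of the bridge across the distant end of the window. The related question of what a long sum remembers about its terms was studied for integer-valued sequences by Berbee and den Hollander [12].

## 1.1 Organization of the Paper

Section 2 proves the decomposition into a mixed Lévy part and a singular part.

Section 3 classifies the processes with transition densities and derives their forecasts and covariance kernels.

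Section 4 treats processes without densities. Section 4.1 covers discrete and mixed distributions, and Section 4.2 covers univariate processes.

Section 5 gives examples that mark the limits of the results. One of them shows that, on a finite interval and in two dimensions, (1.1) is not the only possible kernel even for solutions of linear stochastic differential equations, contrary to Corollary 3 of [1]. Our proofs use no results from [1].

# 2 Results for General Markov Processes

Assume (A1)–(A3). By Kolmogorov's theorem, $X$ extends to a process on all of $\mathbb T$ with stationary increments. We realize it on the canonical path space, where the shifts $\tau_t\omega\equiv\omega(t+\cdot)-\omega(t)$ preserve the probability $P$. Write

$$X(s,t)\equiv X(t)-X(s).$$

Let $\mathcal F_{s,t}$ be the completed $\sigma$-field generated by the increments within $[s,t]$, and put $\mathcal F_t\equiv\mathcal F_{-\infty,t}$ and $\mathcal G_t\equiv\mathcal F_{t,\infty}$. By (A2) and (A3), for all $s<t$,

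$$\mathcal F_{s,t}\text{ and }\mathcal G_t\text{ are conditionally independent given }X(s,t). \tag{2.1}$$

Let $\mathcal I$ consist of the events that every shift preserves up to null sets. The increments are *ergodic* if $\mathcal I$ is trivial. Approximating an invariant event by a finite-dimensional one and shifting shows that $\mathcal I\subset\mathcal F_t\cap\mathcal G_t$ for every $t$.

The shifts are strongly continuous on $L^2$ by (A1). The mean ergodic theorem therefore gives, for all events $A$ and $B$,

$$\limsup_{r\to\infty}P(A\cap\tau_r^{-1}B)\ge E\big[P(A|\mathcal I)\,P(B|\mathcal I)\big]. \tag{2.2}$$

*Theorem 1: If $X$ satisfies (A1)–(A3), then there is an event $\Lambda\in\mathcal I$ such that*

*i. under $P(\cdot|\Lambda)$, $X$ is a mixture of Lévy processes;*

*ii. under $P(\cdot|\Lambda^c)$, the law of $(X(s),X(t))$ is singular with respect to Lebesgue measure on $\mathbb R^{2m}$ for all $0<s<t$.*

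*Both conditional laws satisfy (A1)–(A3). A statement conditioned on a null event is understood to be void.*

We prepare the proof with some notation and two lemmas. For a $\mathcal G_0$-measurable variable $f$ with values in $[0,1]$, define the stationary process of forecasts

$$Z_t\equiv E[f\circ\tau_t\,|\,\mathcal F_t]=Z_0\circ\tau_t .$$

By (2.1) there are Borel functions $g_r:\mathbb R^m\to[0,1]$, not depending on $u$, such that $E[f\circ\tau_{u+r}|\mathcal F_{u,u+r}]=g_r(X(u,u+r))$. Martingale convergence and stationarity then give, for every $u$,

$$E\big|g_r(X(u,u+r))-Z_{u+r}\big|\to0\quad\text{as } r\to\infty. \tag{2.3}$$

*Lemma 1: Let $\Phi$ be a countable family of Borel functions $\varphi:\mathbb R^m\to[0,1]$ whose integrals determine a probability measure, and let $L\in\mathcal I$ have positive probability. Suppose that $Z_0=Z_u$ a.s. on $L$ for all $u>0$ and all $f=\varphi(X(h))$ with $\varphi\in\Phi$ and $h>0$. Then, under $P(\cdot|L)$, $X$ is a mixture of Lévy processes whose random law $\mathbf Q$ is $\mathcal I$-measurable.*

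*Proof:* The variable $Z_01_L$ is invariant, so $Z_t=E[f|\mathcal I]$ a.s. on $L$. Hence, on $L$,

$$P(X(t,t+h)\in\cdot\,|\,\mathcal F_t)=P(X(h)\in\cdot\,|\,\mathcal I).$$

Since $\mathcal I\subset\mathcal F_t$, the increments are conditionally stationary and independent given $\mathcal I$, and so they are exchangeable. Bühlmann's theorem states that a process on $[0,\infty)$ that satisfies (A1) and has exchangeable increments is a mixture of Lévy processes; see Theorem 1.19 of Kallenberg [14]. In discrete time the conclusion is immediate. Finally, $\mathbf Q$ is determined by the limiting empirical distribution of the unit increments after any given time, so it is invariant. ∎

A *flat* is an affine subspace $F\subset\mathbb R^m$. We write $\lambda_F$ for Lebesgue measure on $F$, which is a unit mass when $F$ is a point, and $\mathcal B$ for the Borel $\sigma$-field of $\mathbb R^m$.

Let $Y$ be a random vector, $A$ an event, and $\mathcal G$ a $\sigma$-field. We say that $Y$ *has an $F$-density on $A$ given $\mathcal G$* if

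$$P\big(A\cap\{\omega:(Y(\omega),\omega)\in C\}\big)=0 \tag{2.4}$$

for every $C\in\mathcal B\otimes\mathcal G$ whose sections $\{x:(x,\omega)\in C\}$ are all $\lambda_F$-null. By the Radon–Nikodym theorem, this holds exactly when there is a $\mathcal B\otimes\mathcal G$-measurable $q\ge0$ with

$$E[1_AH(Y,\omega)]=E\int H(x,\omega)\,q(x,\omega)\,\lambda_F(dx) \tag{2.5}$$

for all $\mathcal B\otimes\mathcal G$-measurable $H\ge0$. Equivalently, $P(A\cap\{Y\in\cdot\}|\mathcal G)\ll\lambda_F$ a.s. When $F=\mathbb R^m$ we simply say "density." We use three rules.

- **(D1)** The property survives shrinking $A$, shrinking $\mathcal G$, and taking countable unions of events $A$.
- **(D2)** When $F=\mathbb R^m$, it survives adding a $\mathcal G$-measurable vector to $Y$.
- **(D3)** If $(Y,1_A)$ is $\mathcal F_{s,t}$-measurable and the property holds given $X(s,t)$, then it holds given $\mathcal G_t$.

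The first two follow from (2.4). For the third, (2.1) shows that additional conditioning on $\mathcal G_t$ does not change the law of $(Y,1_A)$ given $X(s,t)$, and then (D1) applies.

The next lemma is the central step.

*Lemma 2: Let $0<u<b$, and let $F$ and $F'$ be translates of the same linear subspace $F_0$. Suppose that, on an event $A$ and given $\mathcal G_b$, the vector $X(0,b)$ has an $F$-density and $X(u,b)$ has an $F'$-density. Then, for every $f$, $Z_0=Z_u$ a.s. on $A$.*

*Proof:* Suppose instead that $A\cap\{|Z_0-Z_u|>6\eta\}$ has positive probability for some $\eta>0$. Put $Y\equiv X(0,b)$ and take $q$ as in (2.5). Let $\nu_\delta$ be the uniform distribution on the ball of radius $\delta$ about the origin in $F_0$, and set

$$e_\delta(\omega)\equiv\nu_\delta\{y:q(Y(\omega)+y,\omega)=0\}.$$

By (2.5), continuity of translation in $L^1(\lambda_F)$, and dominated convergence,

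$$E[1_Ae_\delta]\le E\iint|q(x,\omega)-q(x+y,\omega)|\,\lambda_F(dx)\,\nu_\delta(dy)\to0\quad\text{as }\delta\to0.$$

Define $e'_\delta$ in the same way from $X(u,b)$. We can then fix $\delta$ so that

$$A'\equiv A\cap\{|Z_0-Z_u|>6\eta,\ e_\delta\le\eta,\ e'_\delta\le\eta\}$$

has positive probability. Let $\bar g_r(x)\equiv\int g_r(x+y)\,\nu_\delta(dy)$. We claim that

$$P\big(A'\cap\{|\bar g_r(X(v,v+r))-Z_{v+r}|>2\eta\}\big)\to0\quad\text{as }r\to\infty,\text{ for }v=0\text{ and }v=u. \tag{2.6}$$

Take $v=0$ and $r>b$. The variable $\hat Z_r\equiv g_{r-b}(X(b,r))$ is $\mathcal G_b$-measurable, and $E|\hat Z_r-Z_r|\to0$ by (2.3). The function

$$H_r(x,\omega)\equiv|g_r(x+X(b,r))-\hat Z_r|$$

is $\mathcal B\otimes\mathcal G_b$-measurable and bounded by one. By (2.5) and (2.3),

$$E\int H_r\,q\,d\lambda_F=E\big[1_A|g_r(X(0,r))-\hat Z_r|\big]\to0.$$

The integral of $H_r$ therefore tends to zero under every finite measure that is absolutely continuous with respect to $q\cdot(\lambda_F\otimes P)$. We apply this to the measure whose density with respect to $\lambda_F\otimes P$ is

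$$1\{q(x,\omega)>0\}\int q(x-y,\omega)\,\nu_\delta(dy).$$

By (2.5), the result is

$$E\Big[1_A\int H_r(Y+y,\omega)\,1\{q(Y+y,\omega)>0\}\,\nu_\delta(dy)\Big]\to0. \tag{2.7}$$

Now $|\bar g_r(X(0,r))-\hat Z_r|$ is at most $e_\delta$ plus the inner integral in (2.7). This proves (2.6) for $v=0$. The case $v=u$ is identical, with $X(u,b)$, $X(b,u+r)$, and $\hat Z_{u+r}$ in place of $Y$, $X(b,r)$, and $\hat Z_r$.

Since $\delta$ is fixed and $0\le g_r\le1$, there is a $\rho>0$, independent of $r$, such that

$$|\bar g_r(x)-\bar g_r(x')|\le\eta\quad\text{whenever }x-x'\in F_0\text{ and }|x-x'|\le\rho. \tag{2.8}$$

On $A$, the vector $X(0,u)=X(0,b)-X(u,b)$ lies a.s. in the translate $F-F'$ of $F_0$. Choose an event $B\subset A'$ of positive probability on which it stays in a subset of that translate with diameter at most $\rho$. We have the identity

$$X(u,u+r)-X(0,r)=X(r,r+u)-X(0,u). \tag{2.9}$$

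On $B\cap\tau_r^{-1}B$, it follows from (2.8) and (2.9) that

$$|\bar g_r(X(u,u+r))-\bar g_r(X(0,r))|\le\eta,\qquad\text{while}\qquad|Z_{u+r}-Z_r|>6\eta .$$

One of the two events in (2.6) must then occur. Hence $P(B\cap\tau_r^{-1}B)\to0$. But by (2.2) the upper limit is at least $P(B)^2>0$, a contradiction. ∎

*Proof of Theorem 1:* Consider the invariant events on which $Z_0=Z_u$ a.s. for every $f$ and every $u>0$. This class is closed under countable unions, so it has a member $\Lambda$ that contains every other member up to a null set. Lemma 1 gives (i).

Conditioning on an invariant event clearly preserves (A1) and (A2). It also preserves (2.1), and hence (A3), because the event belongs to every $\mathcal G_t$.

To prove (ii), fix $b>0$. Take the Lebesgue decomposition of the law of $(X(0,b),\omega)$ on $\mathcal B\otimes\mathcal G_b$ with respect to $\lambda_{\mathbb R^m}\otimes P$. Let $C$ be a $\lambda_{\mathbb R^m}\otimes P$-null set carrying the singular part, and put

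$$A\equiv\{\omega:(X(0,b),\omega)\notin C\}\in\mathcal G_0 .$$

Then $X(0,b)$ has a density on $A$ given $\mathcal G_b$, and $A$ a.s. contains every event with that property. Steps 1–3 show that $A\subset\Lambda$ a.s. For these we may assume $P(A)>0$.

*Step 1: On $A$, each forecast agrees with an invariant variable.* Let $u>0$. By stationarity, (D1), and (D2), both $X(u,u+b)$ and $X(0,u+b)=X(0,b)+X(b,u+b)$ have densities on $A\cap\tau_u^{-1}A$ given $\mathcal G_{u+b}$. Lemma 2 gives $Z_0=Z_u$ a.s. on $A\cap\tau_u^{-1}A$. Applying (2.2) to $A\cap\{Z_0\le c\}$ and $A\cap\{Z_0>c\}$, we get

$$P(A\cap\{Z_0\le c\}\,|\,\mathcal I)\;P(A\cap\{Z_0>c\}\,|\,\mathcal I)=0\quad\text{a.s.}$$

for every rational $c$. Under $P(\cdot|A)$, the conditional law of $Z_0$ given $\mathcal I$ is thus a point mass. So $Z_0$ agrees a.s. on $A$ with an $\mathcal I$-measurable variable.

*Step 2: The density persists when the past is revealed.* By (A1), $\mathcal G_0$ is generated up to null sets by a countable algebra $\{E_k\}$. By Step 1, there are $\mathcal I$-measurable variables $\zeta_k$ such that

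$$R\equiv\bigcap_k\{P(E_k|\mathcal F_0)=\zeta_k\}$$

contains $A$ a.s. Since $R\in\mathcal F_0$, the measure $P'\equiv P(\cdot|R)$ satisfies $P'(E_k|\mathcal F_0)=\zeta_k$ for all $k$. Under $P'$, therefore, $\mathcal F_0$ and $\mathcal G_0$ are conditionally independent given $\mathcal I$. Because $\mathcal I\subset\mathcal G_b\subset\mathcal G_0$, they are also conditionally independent given $\mathcal G_b$.

The pair $(X(0,b),1_A)$ is $\mathcal G_0$-measurable, so its $P'$-conditional laws given $\mathcal G_b$ and given $\mathcal F_0\vee\mathcal G_b$ coincide. Condition (2.4) means the same under $P$ and $P'$, since $A\subset R$. Hence $X(0,b)$ has a density on $A$ given $\mathcal F_0\vee\mathcal G_b$. By (D2) and (D1),

$$X(-v,b)\text{ has a density on }A\text{ given }\mathcal G_b,\quad\text{for every }v\ge0. \tag{2.10}$$

*Step 3: The forecasts are constant in time.* Let $w>u>0$. Shifting (2.10) by $w$ shows that $X(0,w+b)$ and $X(u,w+b)$ have densities on $\tau_w^{-1}A$ given $\mathcal G_{w+b}$. By Lemma 2,

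$$P(\{Z_0\ne Z_u\}\cap\tau_w^{-1}A)=0.$$

Letting $w\to\infty$ and using (2.2), we find that $Z_0=Z_u$ a.s. on the invariant event $\{P(A|\mathcal I)>0\}$. That event contains $A$ a.s. and does not depend on $f$ or $u$. So $A\subset\Lambda$ a.s.

*Step 4: Conclusion.* Given $0<s<t$, take $b=t-s$. Let $N\subset\mathbb R^{2m}$ be a Lebesgue-null Borel set carrying the singular part of the law of $(X(s),X(t))$, and put

$$A_0\equiv\{(X(-s,0),X(-s,b))\notin N\}.$$

On $A_0$, the pair $(X(0,b),X(-s,b))$ has an absolutely continuous law. Thus $X(0,b)$ has a density on $A_0$ given $X(-s,b)$, and by (D3) also given $\mathcal G_b$. Hence $A_0\subset A\subset\Lambda$ a.s. Since $\Lambda$ is invariant, $(X(s),X(t))\in N$ a.s. on $\Lambda^c$. ∎

*Corollary 1: Let $X$ satisfy (A1)–(A3). If $(X(s),X(t))$ has a density for one pair $0<s<t$, then $X$ is a mixture of Lévy processes. If the increments are ergodic and the law of $(X(s),X(t))$ is not singular for one such pair, then $X$ is a Lévy process.*

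*Proof:* In both cases Theorem 1 forces $P(\Lambda)=1$. In the second, the invariant variable $\mathbf Q$ is constant. ∎

# 3 Results for Processes with Transition Densities

Call a Lévy law $Q$ *absolutely continuous* if $X(t)$ has a density under $Q$ for every $t>0$. Let $C(Q)$ denote the interior of the convex hull of the support of $X(1)$ under $Q$. Whenever $\kappa(\theta)\equiv\log E_Q\,e^{\theta\cdot X(1)}$ is finite, the *Esscher transform* $Q^\theta$ is the Lévy law with density

$$\exp\big(\theta\cdot X(t)-t\kappa(\theta)\big) \tag{3.1}$$

relative to $Q$ on $\mathcal F_{0,t}$; see Sections 25 and 33 of Sato [15].

*Theorem 2: The following are equivalent.*

*i. $X$ satisfies (A1)–(A3), and $(X(s),X(t))$ has a density for all $0<s<t$.*

*ii. The law of $X$ is a finite or countable sum*

$$\sum_j\int Q_j^\theta\,\pi_j(d\theta), \tag{3.2}$$

*where the $Q_j$ are absolutely continuous Lévy laws with pairwise disjoint sets $C(Q_j)$, each measure $\pi_j$ is carried by the set where $Q_j^\theta$ is defined, and the total masses of the $\pi_j$ sum to one.*

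A gamma process with a random sign shows that (3.2) may need more than one term. The proof rests on Theorem 1 and the following lemma. In it, $p_n$ denotes the $n$-fold convolution of a density $p$, and $B(x,\rho)$ is an open ball.

*Lemma 3: Let $p$ and $p'$ be probability densities on $\mathbb R^m$ such that, for all $k,n\ge1$,*

$$p_k(x)\,p_n(y)\,p'_{k+n}(x+y)=p'_k(x)\,p'_n(y)\,p_{k+n}(x+y)\quad\text{for a.e. }(x,y). \tag{3.3}$$

*If the convex hulls of their supports have a common interior point $z$, then $p'(x)=e^{\theta\cdot x+c}\,p(x)$ a.e. for some $\theta$ and $c$.*

*Proof:* We first find a $d>0$ such that $p_n>0$ a.e. on $B_n\equiv B(nz,dn)$ for all large $n$. The function $(p\wedge1)*(p\wedge1)$ is continuous and not identically zero. So $p_2>0$ a.e. on some ball $B(2x_0,\rho)$, and then $p_{2k}>0$ a.e. on $B(2kx_0,k\rho)$.

Since $z$ is interior, it is a finite convex combination $\gamma x_0+\sum_i\gamma_ix_i$ with $0<\gamma<1$ and each $x_i$ in the support of $p$. For large $n$, choose nonnegative integers with

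$$2k+\sum_in_i=n,\qquad2k=\gamma n+O(1),\qquad n_i=\gamma_in+O(1).$$

The point $y\equiv\sum_in_ix_i$ lies in the support of $p_{n-2k}$. Hence $p_n>0$ a.e. on $B(2kx_0+y,k\rho-1)$, whose center is $nz+O(1)$. This gives the required $d$. Decreasing $d$, we may assume that both $p_n$ and $p'_n$ are positive a.e. on $B_n$ for $n\ge n_0$.

Put $R_n\equiv\log(p'_n/p_n)$ on $B_n$. By (3.3), for $k,n\ge n_0$,

$$R_k(x)+R_n(y)=R_{k+n}(x+y)\quad\text{a.e. on }B_k\times B_n .$$

For a positive integer $l$, the bounded functions $\psi_n\equiv\exp(iR_n/l)$ then satisfy $\psi_k(x)\psi_n(y)=\psi_{k+n}(x+y)$ a.e. Integrate this against a test function $\chi(y)$ on $B_n$ with $\int\psi_n\chi\ne0$. The result shows that each $\psi_k$ agrees a.e. with a smooth function. For the smooth versions the equation holds everywhere, and

$$\frac{\nabla\psi_k(x)}{\psi_k(x)}=\frac{\nabla\psi_n(y)}{\psi_n(y)}$$

is a constant. Thus $R_n(x)-\theta_l\cdot x$ is a.e. constant modulo $2\pi l$, for a real vector $\theta_l$ independent of $n$. Comparison with $l=1$ shows that $\theta_l=\theta_1\equiv\theta$. Since $l$ is arbitrary, $R_n(x)=\theta\cdot x+c_n$ a.e. on $B_n$.

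Finally, use (3.3) with $k=1$, $|x-z|<dn/2$, and $|y-nz|<dn/2$. It gives

$$p'(x)=p(x)\exp(\theta\cdot x+c_{n+1}-c_n)\quad\text{a.e. on }B(z,dn/2).$$

These balls increase to $\mathbb R^m$, so $c_{n+1}-c_n$ is eventually constant and the lemma follows. ∎

*Proof of Theorem 2:* Assume (i). By Theorem 1 and Lemma 1, $X$ is a mixture of Lévy processes with an $\mathcal I$-measurable law $\mathbf Q$. By Step 4 of the proof of Theorem 1, each $X(h)$ with $h>0$ has a density given $\mathcal G_h$, and hence given $\mathbf Q$. Using this for rational $h$ and convolving, we see that $\mathbf Q$ is a.s. absolutely continuous.

Since $\mathbf Q$ is $\mathcal G_{k+n}$-measurable, (2.1) shows that the conditional law of $X(k)$ given $X(k+n)$ and $\mathbf Q$ does not depend on $\mathbf Q$. So $\mathbf Q$ a.s. belongs to a set $\mathcal Q$ of absolutely continuous Lévy laws that share these conditional laws $K_{k,n}(z,dx)$ for all integers $k,n\ge1$.

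Let $p$ and $p'$ be the densities of $X(1)$ under two members of $\mathcal Q$. With $z=x+y$, each side of (3.3) is a density of the measure

$$p_{k+n}(z)\,p'_{k+n}(z)\,K_{k,n}(z,dx)\,dz,$$

so (3.3) holds. A Lévy law is determined by the law of $X(1)$. By Lemma 3, therefore, two members of $\mathcal Q$ either have disjoint sets $C(Q)$, or are Esscher transforms of each other and have the same set $C(Q)$. These sets are open and nonempty, so only countably many occur. Choose one $Q_j\in\mathcal Q$ for each. The map $(j,\theta)\mapsto Q_j^\theta$ is a Borel injection, so it has a Borel inverse on its range, and (3.2) follows.

Conversely, assume (ii). Properties (A1) and (A2) and the existence of densities pass to mixtures, so only (A3) needs proof.

Under a Lévy law, a closed half-space that carries $X(1)$ also carries $X(t)/t$. For rational $t$ this follows from independence of the increments, and for other $t$ by continuity. The boundary of a convex set is Lebesgue-null, so $X(t)/t\in C(Q_j)$ a.s. under $Q_j^\theta$. Thus $X(t)$ determines the index $j$.

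By (3.1), the conditional law of the path on $[0,t]$ given $X(t)$, the later increments, and $(j,\theta)$ is the $Q_j$-bridge to $X(t)$. That law is a function of $X(t)$ alone, which proves (A3). ∎

*Corollary 2: If $\mathbb T=\mathbb R$ and $X$ satisfies condition (i) of Theorem 2 and has continuous paths, then*

$$X(t)=\sigma W(t)+tV, \tag{3.4}$$

*where $\sigma$ is a constant nonsingular matrix, $W$ is a standard Brownian motion, and $V$ is a random vector independent of $W$.*

*Proof:* Almost surely, $\mathbf Q$ is an absolutely continuous Lévy law with continuous paths. It is therefore a nondegenerate Brownian law with drift, and $C(\mathbf Q)=\mathbb R^m$. So (3.2) has one term, and its Esscher transforms differ only in their drift. ∎

The next corollary shows that the kernel (1.1), and the linearity of forecasts in the horizon, do not depend on the Gaussian assumption.

*Corollary 3: Let $X$ satisfy condition (i) of Theorem 2, with $E|X(t)|<\infty$ for all $t$, and let $V\equiv\lim_nX(n)/n$. Then*

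$$E[X(t)\,|\,\mathcal F_{0,s}]=X(s)+(t-s)\,E[V\,|\,X(s)]\quad\text{for }0\le s\le t. \tag{3.5}$$

*The process $X$ is a Lévy process if and only if $V$ is constant, and this is the case if $X$ is a martingale. If $X$ is square-integrable, its covariance kernel is (1.1) with $\alpha$ positive definite and $\beta=-\operatorname{Cov}V$. Its increments are then independent if and only if $\beta=0$.*

*Proof:* By the law of large numbers, $V=E[X(1)|\mathbf Q]$. Conditioning on $\mathbf Q$ and using (2.1) gives (3.5). Conditioning on $\mathbf Q$ also gives (1.1), with $\alpha=E\operatorname{Cov}(X(1)|\mathbf Q)$. This matrix is positive definite because $\mathbf Q$ is absolutely continuous.

Next we show that $V$ determines $\mathbf Q$. The mean of an absolutely continuous law is interior to the convex hull of its support, so $V$ determines $j$. If densities $p$ and $p'=e^{\theta\cdot x+c}p$ have the same mean, then $\int(p'-p)\log(p'/p)=0$, so $p=p'$. Hence $\mathbf Q$ is constant exactly when $V$ is.

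If $X$ is a martingale, stationarity gives $E[X(1)|\mathcal F_{-r,0}]=0$ for all $r>0$. Then $E[X(1)|\mathcal F_0]=0$, and $V=0$ because $\mathbf Q$ is $\mathcal F_0$-measurable. ∎

# 4 Extensions for Processes without Densities

A process that has no densities may still be a mixture of Lévy processes. We give two sufficient conditions.

## 4.1 Discrete and Mixed Distributions

*Theorem 3: Let $X$ satisfy (A1)–(A3). Suppose that for all $0\le s<t$ there are countably many nonrandom flats $F_k$ such that*

$$P(X(s,t)\in\cdot\,|\,X(s))\ll\sum_k\lambda_{F_k}\quad\text{a.s.} \tag{4.1}$$

*Then $X$ is a mixture of Lévy processes. In particular, this holds if every $X(t)$ has a discrete distribution.*

Condition (4.1) allows an atom at zero together with a density. It also allows some coordinates to be discrete and others absolutely continuous. For a counting process with unit jumps, the conclusion is that $X$ is mixed Poisson.

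*Proof:* Fix $u>0$ and put $\xi_i\equiv X((i-1)u,iu)$ for $i\in\mathbb Z$. Pool the flats supplied by (4.1) for $\xi_1,\xi_2,\dots$, and remove repetitions. Let $E_k$ be $F_k$ with every $F_l$ that does not contain $F_k$ removed. The sets $E_k$ are disjoint, and $E_k$ carries $\lambda_{F_k}$. Thus $\lambda\equiv\sum_k\lambda_{F_k}$ is $\sigma$-finite. By (A3), (4.1), and stationarity, any $n$ consecutive $\xi_i$ have a law absolutely continuous with respect to $\lambda^{\otimes n}$. Define the index $K_i$ by $\xi_i\in E_{K_i}$.

Let $j\ge1$ and consider the event $\{K_{-j}=K_0=k\}$. Given the intermediate increments $\xi_{-j+1},\dots,\xi_{-1}$, the pair $(\xi_{-j},\xi_0)$ is absolutely continuous on $F_k\times F_k$ on this event. So $\xi_0$ has an $F_k$-density there given those increments and $\xi_{-j}+\xi_0$. By (D1) it has one given $X(-(j+1)u,0)$, and by (D3) it has one given $\mathcal G_0$.

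By Poincaré recurrence, these events cover $\{K_0=k\}$ a.s. as $j$ varies. Hence the law of each $\xi_i$ given $\mathcal G_{iu}$ is a.s. absolutely continuous with respect to $\lambda$. Conditioning successively from $i=n$ down to $i=1$, we get

$$P\big((\xi_1,\dots,\xi_n)\in\cdot\,\big|\,\mathcal G_{nu}\big)\ll\lambda^{\otimes n}\quad\text{a.s.} \tag{4.2}$$

Now let $A=\{K_1=k_1,\dots,K_n=k_n\}$ with $n\ge2$ and $k_n=k_1$. The flats

$$F\equiv F_{k_1}+\dots+F_{k_n}\qquad\text{and}\qquad F'\equiv F_{k_2}+\dots+F_{k_n}$$

are translates of one subspace. By (4.2), on $A$ and given $\mathcal G_{nu}$, the vector $X(0,nu)$ has an $F$-density and $X(u,nu)$ has an $F'$-density. Lemma 2 gives $Z_0=Z_u$ a.s. on $A$. By recurrence again, the union of these countably many events $A$ has probability one. Lemma 1 completes the proof.

For the last assertion, take the flats to be the atoms of the law of $X(t-s)$. ∎

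## 4.2 Univariate Processes

A real Markov process is *stochastically monotone* if, for all $0<s<t$ and all $c$, the function $x\mapsto P(X(t)>c\,|\,X(s)=x)$ has a nondecreasing version.

*Theorem 4: If $m=1$ and $X$ satisfies (A1)–(A3) and is stochastically monotone, then $X$ is a mixture of Lévy processes.*

*Proof:* Let $\Phi$ consist of the functions $\varphi(y)=\min\{1/k,(y-c)^+\}$ with $c$ rational and $k$ a positive integer. They are nondecreasing and 1-Lipschitz, and their integrals determine a probability measure. Fix $f=\varphi(X(h))$ and $u>0$.

Let $K(x,\cdot)$ be the law of $X(r+h)$ given $X(r)=x$. On a set of full measure for $X(r)$, this kernel is stochastically nondecreasing and $g_r(x)=\int\varphi(y-x)K(x,dy)$. For $x\le x'$ in that set,

$$g_r(x)\le\int\varphi(y-x)\,K(x',dy)\le g_r(x')+(x'-x). \tag{4.3}$$

Suppose that $P(Z_0>Z_u+2\eta)>0$ for some $\eta>0$. Choose a subevent $B$ of positive probability on which $X(0,u)$ stays in an interval of length $\eta$. Let $M$ be an $\mathcal I$-measurable conditional median of $X(0,u)$ given $\mathcal I$ under $P(\cdot|B)$. Put

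$$B^-\equiv B\cap\{X(0,u)\le M\},\qquad B^+\equiv B\cap\{X(0,u)\ge M\}.$$

Then $P(B^\pm|\mathcal I)\ge P(B|\mathcal I)/2$, so (2.2) gives

$$\limsup_{r\to\infty}P(B^-\cap\tau_r^{-1}B^+)\ge P(B)^2/4. \tag{4.4}$$

Because $M$ is invariant, (2.9) shows that $0\le X(u,u+r)-X(0,r)\le\eta$ a.s. on $B^-\cap\tau_r^{-1}B^+$. On that event, (4.3) gives

$$g_r(X(0,r))\le g_r(X(u,u+r))+\eta,\qquad\text{while}\qquad Z_r>Z_{u+r}+2\eta.$$

By (2.3) its probability tends to zero, contradicting (4.4).

Hence $Z_0\le Z_u$ a.s. The two variables have the same mean, so they are equal, and Lemma 1 applies. ∎

Call a process with continuous paths *strong Markov* if there is a Borel kernel $K(t,x;\cdot)$ on path space with the following property. For every stopping time $S$ of the natural filtration, on $\{S<\infty\}$, the conditional law of $X(S+\cdot)$ given the past is $K(S,X(S);\cdot)$. The next result assumes no density and no semimartingale property.

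*Corollary 4: A real strong Markov process on $[0,\infty)$ with continuous paths and $X(0)=0$ satisfies (A2) if and only if it has the law of $\sigma W(t)+tV$, where $\sigma\ge0$ is constant, $W$ is a standard Brownian motion, and $V$ is independent of $W$.*

*Proof:* Sufficiency is clear. For necessity, we first obtain monotonicity from the classical coupling of independent copies at their meeting time, as used for example by Lowther [13].

Let $X'$ be an independent copy of $X$. Fix $s>0$, and let $S$ be the first time at or after $s$ at which $X=X'$. With either path held fixed, $S$ is a stopping time for the other. So, on $\{S<\infty\}$ and given $S$ and both paths up to $S$,

$$X(S+\cdot)\text{ and }X'(S+\cdot)\text{ have the same conditional law.} \tag{4.5}$$

Let $t>s$ and $G(x)\equiv P(X(t)>c\,|\,X(s)=x)$. On $\{X(s)<X'(s),\,S>t\}$, continuity gives $X(t)<X'(t)$. On $\{S\le t\}$, (4.5) applies. Hence $G(X(s))\le G(X'(s))$ a.s. on $\{X(s)<X'(s)\}$. It follows that $G$ agrees almost everywhere, for the law of $X(s)$, with the nondecreasing function $x\mapsto\operatorname{ess\,sup}_{y\le x}G(y)$.

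By Theorem 4 and continuity of paths, $X$ has the law of $\Sigma W(t)+tV$, with $\Sigma\ge0$ and $(\Sigma,V)$ independent of $W$. It remains to show that $\Sigma$ is constant.

Take $s=1$. The variable $\Sigma$ is determined by the quadratic variation on $[0,1]$. By the law of the iterated logarithm, it also equals $\Psi(X)$, where

$$\Psi(w)\equiv\limsup_{t\to\infty}\frac{w(t)-t\lim_{v\to\infty}w(v)/v}{\sqrt{2t\log\log t}} .$$

Time shifts of $w$ do not change $\Psi(w)$. So (4.5) implies $\Sigma=\Sigma'$ a.s. on $\{S<\infty\}$. On $\{\Sigma\ne\Sigma'\}$, however, $X-X'$ is conditionally a Brownian motion with drift and positive variance, so $S<\infty$ with positive conditional probability. Thus $\Sigma=\Sigma'$ a.s., and $\Sigma$ is constant. ∎

# 5 Limits of the Results

The constant initial state cannot simply be dropped, since every stationary Markov process has stationary increments. The following three propositions concern the other features of the results. In the first two, $N$ denotes a stationary real Ornstein–Uhlenbeck process.

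The first shows that, without a condition excluding the singular part, the Markov property places no restriction on the large-scale behavior of a process.

*Proposition 1: For every process $Y$ satisfying (A1) and (A2) and every rational $\epsilon>0$, there is a process $X$ on an extended probability space that satisfies (A1)–(A3) and has $|X(t)-Y(t)|_\infty\le2\epsilon$ for all $t$.*

*Proof:* Extend $Y$ to $\mathbb T$. Take $U$ uniform on $[0,\epsilon)^m$, with $Y$, $U$, and $N$ independent. Let $U(t)\in[0,\epsilon)^m$ be $U+Y(t)$ reduced modulo $\epsilon\mathbb Z^m$. With $q$ ranging over the rational times, put

$$D(t)\equiv\big(U(t),\ \{Y(t+q)-Y(t)\}_q,\ \{N(t+q)\}_q\big).$$

This process is stationary and continuous in probability. Both $D(t+u)$ and $Y(t+u)-Y(t)$ are a.s. Borel functions of $D(t)$, and these functions do not depend on $t$. Also $D(t)\ne D(0)$ a.s. for $t>0$.

Von Neumann [16] constructed an uncountable Borel set of algebraically independent reals. Rescaling part of it by a rational number gives an uncountable Borel set $K\subset[0,\epsilon]$ whose elements, together with 1, are linearly independent over the rationals. Let $\iota$ be a Borel injection of the state space of $D$ into $K$. Set $J(t)\equiv\iota(D(t))$ and

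$$X(t)\equiv\big[Y(t)+U(0)-U(t)\big]+\big(J(t)-J(0)\big)e_1,$$

where $e_1$ is the first coordinate vector. The stated bound and (A2) are clear, and (A1) follows from Lusin's theorem.

The bracketed term has rational coordinates. By linear independence, $X(t)$ for $t>0$ therefore determines $J(0)$, hence $D(0)$, and hence every $X(u)$ a.s. So (A3) holds. ∎

The second shows that two-time distributions cannot be replaced by one-time distributions in Theorem 1 or Corollary 1.

*Proposition 2: The continuous process $X(t)\equiv\big(N(t)-N(0),\,N(t)^2-N(0)^2\big)$ satisfies (A1)–(A3), and $X(t)$ has a density on $\mathbb R^2$ for every $t>0$. It is not a mixture of Lévy processes.*

*Proof:* Off the diagonal, the map $(a,b)\mapsto(b-a,b^2-a^2)$ is a diffeomorphism onto its image. So $X(t)$ has a density and a.s. determines $(N(0),N(t))$, which gives (A3). Stationarity of $N$ gives (A2). The function $E|X(t)|^2$ is bounded and not identically zero, whereas for a square-integrable mixture of Lévy processes it has the form $at+bt^2$. ∎

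The third shows that the infinite horizon is needed, even for Gaussian processes.

*Proposition 3: There is a Gaussian Markov process in $\mathbb R^2$ on $[0,\pi/2)$ that starts at zero, has stationary increments and transition densities, and satisfies $E|X(t)|^2=\sin t\cos t$.*

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$, and let $W$ be a complex Brownian motion with $E|W(t)|^2=t$. The equation

$$dX(t)=(i-\tan t)\,X(t)\,dt+dW(t),\qquad X(0)=0, \tag{5.1}$$

has the solution $X(t)=\phi(t)\int_0^t\phi(u)^{-1}dW(u)$ with $\phi(t)\equiv e^{it}\cos t$. This is a centered Gaussian Markov process with transition densities. It has $E[X(t)X(s)]=0$ and, for $s\le t$,

$$E\big[X(t)\overline{X(s)}\big]=e^{i(t-s)}\cos t\,\sin s=\frac{(1+e^{2it})(1-e^{-2is})}{4i}. \tag{5.2}$$

For $t\ge0$, put $\gamma(t)\equiv(e^{2it}-1)/(4i)$ and $\gamma(-t)\equiv\overline{\gamma(t)}$. Expanding (5.2) gives

$$E\big[X(t)\overline{X(s)}\big]=\gamma(t)+\gamma(-s)-\gamma(t-s),$$

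and conjugation extends this identity to $s>t$. The covariance of any two increments therefore depends only on differences of times, so the increments are stationary. Setting $s=t$ in (5.2) gives the stated second moment. ∎

Since $\sin t\cos t$ is not a quadratic polynomial, this process is not a mixture of Lévy processes, and its kernel is not of the form (1.1). The coefficients of (5.1) are locally bounded and are nonsingular at $t=0$. The necessity assertion in Corollary 3 of [1] therefore fails for $m=2$ on a finite interval. Corollary 3 above establishes the kernel on $[0,\infty)$ for all square-integrable processes that satisfy (A1)–(A3) and have transition densities. We do not give a classification on finite intervals.
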